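\documentclass{article}
\usepackage[a4paper,total={6.1in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Lower Bounds for Stochastic Truncated Amplitude Flow\\ on Gaussian Equations Read Once per Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic truncated amplitude flow (STAF) refines an estimate of $x\in\mathbb R^n$ using one phaseless equation per iteration. We show that the order in which the equations are read limits how few of them suffice. Consider a fixed signal, $m=\alpha n$ noiseless real Gaussian equations with $n\to\infty$, and a fixed step size no larger than the Kaczmarz step. Below an explicit ratio $\alpha>1$, the refinement stage stalls under \emph{every} data-independent order that reads each equation once per pass, including random reshuffling. From a random start at distance $r$, for $n^{-3/4}\le r\le r_0$, the error stays above a multiple of $r^{3/2}$ for $\Omega(1/(r\log(1/r)))$ passes, and for $\exp(n^{1/5})$ passes if $r\le n^{-2/3}$. For the cyclic order we find the exact threshold for local linear convergence. With Kaczmarz steps, it is $2\ln2$ without truncation and about $1.120$ with the default truncation. In contrast, an order that omits an arbitrarily small fraction of the equations from each pass converges locally for any given $\alpha>1$. The proofs represent the response of the iteration, under an arbitrary data-independent order, by a random stack.
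\end{abstract}

\noindent\textbf{Keywords:} Phase retrieval, Kaczmarz algorithm, random reshuffling, lower bounds, sample complexity.

\section{Introduction}

Real phase retrieval asks for a vector $x\in\mathbb R^n$, up to sign, given
\begin{equation}
\psi_i=|\langle a_i,x\rangle|,\qquad 1\le i\le m .
\end{equation}
Throughout, $x$ is a fixed unit vector, the $a_i\sim\mathcal N(0,I_n)$ are independent, and $m=\lceil\alpha n\rceil$ with $\alpha>1$ fixed. Distinguishing all signals takes $2n-1$ equations~\cite{bce}, but a fixed signal is almost surely determined by $n+1$ of them. The information limit in our setting is therefore $\alpha=1$.

The STAF algorithm of Wang, Giannakis and Chen~\cite{staf} computes an initial estimate and then refines it with one equation at a time. Its analysis assumes independently sampled indices and an unspecified large $\alpha$. That paper also allows the index to cycle through the data, and it credits single-equation updates with avoiding bad stationary points. We ask whether the refinement stage can reach the information limit when each pass reads every equation exactly once.

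\emph{Notation.} We write $\dist(z,x)=\min\|z\pm x\|$. Norms are Euclidean or spectral unless marked otherwise. A set used as a subscript selects a subvector or submatrix. Positive constants $c,C$ may change between lines and may depend on fixed parameters, but not on $n$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

\subsection{Prior Art}

The truncation rule comes from~\cite{taf}, and Kaczmarz iterations for phaseless equations were studied in~\cite{wei}. For independent indices, one-step contraction was considered in~\cite{staf,rwf}. Local linear convergence of randomized Kaczmarz, accounting for exits from the basin, was proved in~\cite{tv,jg}. All these contraction and convergence results are sufficient conditions for large $\alpha$. Sharp thresholds are known for the state evolution of message passing on the amplitude loss~\cite{mxm}. Simulations and mean-field calculations for the intensity loss indicate that the sampling scheme affects recovery~\cite{muz}.

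On convex problems, sampling without replacement is often the faster choice~\cite{gop}. The closest work on orders is~\cite{desa}, which uses free probability to analyze cyclic and back-and-forth Kaczmarz sweeps on Gaussian \emph{linear} systems. Our generating function for the cyclic order is of the kind found there. Our stack adapts the classical description of free products by reduced words~\cite{vdn}, and our construction of spurious fixed points is in the spirit of work on associative memories~\cite{kp}.

\begin{table}[h]
\centering
\caption{Values of $\alpha=m/n$ given by Theorems~\ref{t:all}--\ref{t:better}. The first column is the untruncated Kaczmarz method. The other two use the default parameters of~\cite{staf}.}
\label{tab}
\smallskip
\begin{tabular}{l|c|c|c}
\hline
Truncation and step $(\gamma,\mu)$ & $(\infty,1)$ & $(0.7,1)$ & $(0.7,0.8)$\\ \hline
Every once-per-pass order stalls if $1<\alpha\le$ & 1.066 & 1.018 & 1.028\\
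Some once-per-pass order has a basin if $\alpha\ge$ & 1.217 & 1.063 & 1.145\\
Exact threshold of the cyclic order (rounded) & 1.386 & 1.120 & 1.144\\
Some order with omissions has a basin if $\alpha>$ & 1 & 1 & 1\\ \hline
\end{tabular}
\end{table}

\subsection{This Paper}

An update that uses a wrong sign pulls the iterate toward a wrong hyperplane. The other equations must undo this before the same equation is read again, or the error is renewed. We show that the fraction of the pull that survives is asymptotically a return probability of a random stack. We then bound this probability from below for all once-per-pass orders at once, and compute it for the cyclic order. Table~\ref{tab} gives the resulting numbers. The results concern the refinement stage and orders chosen independently of the data.

\emph{Paper outline.} Section~\ref{s:alg} describes the iteration and the stack. Section~\ref{s:main} states the theorems, and Section~\ref{s:proof} proves them. The supporting propositions are proved in the Appendix.

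\section{Algorithm: STAF Under a General Order}\label{s:alg}

\subsection{The Refinement Stage}

Fix $\gamma\in(0,\infty]$ and $\mu\in(0,1]$, and put
\[
\tau:=\frac1{1+\gamma}\in[0,1),\qquad \kappa:=\frac2{1+\tau}\in(1,2].
\]
On reading index $i$, STAF performs
\begin{equation}\label{e:staf}
z\leftarrow z-\frac{\mu_i}{\|a_i\|^2}\big(a_i^Tz-\psi_i\sgn(a_i^Tz)\big)\,a_i\,\mathbf 1\{|a_i^Tz|\ge\tau\psi_i\},
\end{equation}
with $\sgn 0=1$. We allow either $\mu_i=\mu$, which is the Kaczmarz step when $\mu=1$, or $\mu_i=\mu\|a_i\|^2/n$, which is the constant step $\mu/n$. The case $\gamma=\infty$ has no truncation.

A \emph{pass} is a list of distinct indices, and an \emph{order} is a sequence of passes. An order is \emph{complete} if every pass is a permutation of $[m]$. It is \emph{periodic} if it repeats after a number of passes that does not depend on $n$. Orders are deterministic. Random orders independent of the data and the start are covered by conditioning. The iterate after pass $p$ is $z(p)$.

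We say that STAF \emph{has a basin} if there are constants $\rho,c,C>0$ such that w.h.p., for all starts with $\dist(z(0),x)\le\rho$,
\[
\dist(z(p),x)\le Ce^{-cp}\dist(z(0),x),\qquad p\ge0 .
\]
We say that STAF \emph{stalls} if there are constants $r_0,c,C>0$ with the following property. Let $n^{-3/4}\le r\le r_0$ and $z(0)=x+rg/\sqrt n$, where $g\sim\mathcal N(0,I_n)$ is independent of the data. Then w.h.p.
\begin{equation}\label{e:stall}
c\,r^{3/2}\le\dist(z(p),x)\le C\big(r^{3/2}+re^{-cp}\big)
\end{equation}
for all $p\le c/(r\log(1/r))$, and for all $p\le\exp(n^{1/5})$ if $r\le n^{-2/3}$. Taking $r$ to be a small constant shows that stalling excludes a basin.

\subsection{Sign Errors as a Forcing Term}

Condition on the norms $\|a_i\|$, which w.h.p. give $\max_i|\mu_i-\mu|\le n^{-1/3}$. The vectors $\hat a_i=a_i/\|a_i\|$ remain independent and uniform on the sphere. Let $A$ have rows $\hat a_i^T$, and put $y=Ax$ and $h=z-x$. With $u_i=\hat a_i^Th$, the update~\eqref{e:staf} becomes
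\[
h\leftarrow h+\mu_i(\xi_i-u_i)\hat a_i .
\]
Here $\xi_i=u_i$ if the equation is truncated. Otherwise $\xi_i=0$ for a correct sign and $\xi_i=-2y_i$ for a wrong sign. Consequently,
\begin{equation}\label{e:xi}
\begin{gathered}
|\xi_i|\le\min\{2|y_i|,\kappa|u_i|\},\qquad \xi_i\ne0\ \Rightarrow\ |\xi_i|\ge(1-\tau)|y_i|,\\
u_i/y_i>-(1-\tau)\ \Rightarrow\ \xi_i=0,\qquad u_i/y_i<-2/\kappa\ \Rightarrow\ \xi_i=-2y_i .
\end{gathered}
\end{equation}
Let $u_i(p)$ and $\xi_i(p)$ be the values when row $i$ is read in pass $p$. Both are zero if the row is omitted. Treating $\xi$ as an input gives a linear system,
\begin{equation}\label{e:pass}
h(p)=\Pi_ph(p-1)+U_p\xi(p),\qquad u(p)=O_ph(p-1)+K_{pp}\xi(p),
\end{equation}
where $K_{pp}$ has zero diagonal. For $q<p$, put $K_{pq}=O_p\Pi_{p-1}\cdots\Pi_{q+1}U_q$. Let $B_{pq}$ be the off-diagonal part of $K_{pq}$. Then
\begin{equation}\label{e:row}
u_i(p)=w_i(p)+\chi_i(p)+\sum_{q=1}^{p-1}(K_{pq})_{ii}\,\xi_i(q),
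\end{equation}
where
\[
w(p):=O_p\Pi_{p-1}\cdots\Pi_1h(0),\qquad \chi(p):=\sum_{q=1}^pB_{pq}\xi(q).
\]
The three terms in~\eqref{e:row} come from the start, from the other rows, and from the past errors of row $i$ itself.

We extend each order to passes $p\le0$, periodically if it is periodic and by arbitrary permutations otherwise. Put
\[
T_n:=2\exp(n^{1/5}),\qquad \varepsilon(k)^2:=\frac{k\log(em/k)+n^{1/5}}n .
\]

\begin{proposition}[\bf Weak coupling between rows]\label{p:lin}
Suppose that the passes use a bounded number of distinct index sets, each of size at least $\alpha'n$ for a fixed $\alpha'>1$. There are constants $C$ and $\varrho<1$, depending only on $\alpha,\alpha',\mu$, such that w.h.p.
\[
\|\Pi_p\|\le\varrho,\qquad \|U_p\|,\|O_p\|\le C,\qquad \|K_{pq}\|\le C\varrho^{p-q}
\]
for all $q\le p$. Moreover,
\[
\|(B_{pq})_{FF}\|\le C\varrho^{p-q}\varepsilon(|F|)
\]
for all nonempty $F\subseteq[m]$ and $-T_n\le q\le p\le T_n$.
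\end{proposition}

\subsection{A Random Stack}

The following process does not involve the data. Start with an empty stack and read a word $\omega=\omega_1\omega_2\cdots$ of indices. On reading $j$:
\begin{itemize}
\item if $j$ is on top of the stack, remove it with probability $\mu$;
\item otherwise, push $j$ with probability $\mu/n$.
\end{itemize}
A step is \emph{idle} if it begins with an empty stack. Give each idle step a further independent coin with success probability $\mu$. Row $i$ is \emph{caught} at the first idle step that reads $i$ and has a successful coin. These coins do not affect the stack.

Let $R(\omega)$ be the probability that the stack is empty at the end of $\omega$. Let $R_i(\omega)$ be the probability that, in addition, $i$ has not been caught. Write $P_j=I-\mu_j\hat a_j\hat a_j^T$ and $P_\omega=P_{\omega_1}P_{\omega_2}\cdots$. A \emph{window} is a string of consecutive steps of the order, read backward in time.

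\begin{proposition}[\bf Stack representation]\label{p:stack}
Fix $\ell$, and let the order be as in Proposition~\ref{p:lin}. W.h.p., for all $i$ and all windows $\omega$ of length at most $\ell m$ within the passes $|p|\le T_n$,
\[
\tfrac1n\tr P_\omega=R(\omega)+O(n^{-1/4}),\qquad \hat a_i^TP_\omega\hat a_i=R_i(\omega)+O(n^{-1/4}).
\]
\end{proposition}

The error terms and probabilities in both propositions are uniform over orders.

Now read the order backward, starting just before the visit to row $i$ in pass $p$. Let $b_i(p,q)$ be the probability that $i$ is caught at its visit in pass $q$, or zero if either visit is omitted. If $\omega$ is the window between the two visits, then $b_i(p,q)=\mu R_i(\omega)$ and $(K_{pq})_{ii}=\mu_i\hat a_i^TP_\omega\hat a_i$. Hence, for bounded $p-q$,
\begin{equation}\label{e:diag}
(K_{pq})_{ii}=b_i(p,q)+o(1).
\end{equation}
Up to $o(1)$, the past errors of a row thus enter~\eqref{e:row} with nonnegative weights. By~\eqref{e:xi}, the critical total weight is $1/\kappa$.

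\section{Main Results}\label{s:main}

Define
\[
H_\mu(\alpha):=\alpha+\Big(1-\frac1\alpha\Big)\frac{2(e^{\alpha\mu}-1)(e^{\alpha\mu}+\mu)}{\mu(2-\mu)},
\qquad
\alpha_\mu(v):=\frac{v\ln(1+\mu(v-1))}{\mu(v-1)} .
\]

\begin{theorem}[\bf All complete orders]\label{t:all}
If $\alpha>1$ and $H_\mu(\alpha)<\kappa$, then STAF stalls under every complete order. The constants and the probability bound are uniform over these orders. In particular, the conclusion holds for every $\mu\in(0,1]$ when $1<\alpha\le1+(\kappa-1)/16$.
\end{theorem}

The theorem covers random reshuffling, single shuffling and back-and-forth sweeps. Take $\epsilon$ to be a small multiple of $r^{3/2}$ in~\eqref{e:stall}. Reaching accuracy $\epsilon$ from that start then takes $\Omega(\epsilon^{-2/3}/\log(1/\epsilon))$ passes, whereas linear convergence would give $O(\log(1/\epsilon))$.

\begin{theorem}[\bf Exact threshold of the cyclic order]\label{t:cyc}
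Let every pass be $1,2,\dots,m$.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha_\mu(\kappa)$, then STAF has a basin.
\item[(ii)] If $1<\alpha<\alpha_\mu(\kappa)$, then STAF stalls. Moreover, for every sufficiently small constant $s>0$, w.h.p. the map performed by one pass has at least $e^{s^2n/8}$ attracting fixed points at distance between $cs$ and $Cs$ from $x$. Here $c,C$ do not depend on $s$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\bf Better orders]\label{t:better}\leavevmode
\begin{enumerate}
\item[(i)] If $\mu=1$ and $\alpha>\alpha_1((\kappa+1)/2)$, then STAF has a basin under some periodic complete order.
\item[(ii)] For every $\alpha>1$ and $\delta>0$, STAF has a basin under some periodic order in which each pass omits at most $\delta m$ equations.
\end{enumerate}
\end{theorem}

Since $\alpha_\mu(\kappa)<\kappa$, the best complete order needs an excess ratio $\alpha-1$ of order $\kappa-1=\gamma/(2+\gamma)$. Truncation reduces this excess, but no $\gamma>0$ removes it. Theorem~\ref{t:better}(ii) removes it without changing the update or the step size.

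\section{Proofs for Theorems~\ref{t:all}--\ref{t:better}}\label{s:proof}

Two criteria reduce the theorems to statements about a single row.

\begin{proposition}[\bf Criterion for stalling]\label{p:stall}
Let the order be complete. Suppose there are constants $\ell$ and $\beta>1/\kappa$ such that $\sum_{q=p-\ell}^{p-1}b_i(p,q)\ge\beta$ for all $i,p$ and all large $n$. Then STAF stalls, uniformly over such orders.
\end{proposition}

Given $0<c_0<(1-\tau)/4$, call pass $p$ \emph{quiet} for row $i$ if $|w_i(p)+\chi_i(p)|\le c_0|y_i|$.

\begin{proposition}[\bf Criterion for a basin]\label{p:basin}
Let the order be periodic and as in Proposition~\ref{p:lin}. Suppose there are constants $c_0,T_0$ such that w.h.p. the following holds for every start, starting pass and row $i$: in the last of any $T_0$ consecutive quiet passes, $\xi_i=0$. Then STAF has a basin.
\end{proposition}

\subsection{Proof for Theorem~\ref{t:all}}

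\emph{Step 1: an average row.} Fix a large $\ell$ and read the order backward from any step. Let $\omega$ consist of the first $\ell m$ indices. Telescoping gives
\[
1-\frac1n\tr P_\omega=\frac1n\sum_{t=1}^{\ell m}\mu_{\omega_t}\,\hat a_{\omega_t}^TP_{\omega_1\cdots\omega_{t-1}}\hat a_{\omega_t}.
\]
The window contains $\ell-1$ full passes, so w.h.p. the left side is at least $1-\varrho^{\ell-1}$. By Proposition~\ref{p:stack}, the $t$th summand is, up to $o(1)$, the probability that $\omega_t$ is caught at step $t$. Therefore
\begin{equation}\label{e:avg}
\frac1m\sum_{j=1}^m\Prob(j\text{ is not caught within }\ell m\text{ steps})\le\theta:=1-\frac{1-\varrho^{\ell-1}}\alpha+o(1).
\end{equation}
This inequality does not involve $A$. It thus holds deterministically, for every complete order and every starting step.

\emph{Step 2: idle time.} Call a push onto the empty stack \emph{long} if the stack then stays nonempty for $\ell m$ steps. Let $mZ$ be the number of idle steps up to and including the first long push.

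Let $S$ be the piecewise linear function on $[0,\infty)$ with $S(k)=(1-\mu)^k$ at the integers and $S(0)=1$. It is convex, nonincreasing and $1$-Lipschitz. If $X_j$ of the first $mZ$ idle steps read $j$, then $j$ is not caught at any of them with conditional probability $S(X_j)$. A catch within $\ell m$ steps must occur at one of these idle steps. So~\eqref{e:avg} and Jensen's inequality give
\begin{equation}\label{e:SZ}
\E S(Z)\le\theta .
\end{equation}
We also have
\begin{equation}\label{e:J}
J:=\int_0^\infty S=\frac{2-\mu}{2\mu},\qquad JS(t)+\int_0^tS\ge J\quad(t\ge0).
\end{equation}
For $t\le1$, the inequality follows from $S(t)=1-\mu t$. It extends to all $t$ because it is equivalent to $\int_t^\infty S\le JS(t)$, and $S(t+1)=(1-\mu)S(t)$.

\emph{Step 3: a prescribed row.} Fix $i$, and let it be caught at idle step number $mY$, with $Y=\infty$ if it is never caught. Put $M=\min\{Y,Z\}$ and $\beta'=\Prob(Y\le Z)$.

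The event $\{M>t\}$ is determined at the beginning of idle step $\lfloor mt\rfloor+1$. The process restarts there from an empty stack, so~\eqref{e:SZ} applies again. Absorbing a rounding error $1/m$ into $\theta$, we get
\[
\E\big[S(Z-t)\mathbf 1\{M>t\}\big]\le\theta\,\Prob(M>t).
\]
Integrate over $t\ge0$ and add $J$ times~\eqref{e:SZ}. On $\{Z<Y\}$, the resulting random variable on the left is at least $J$, by~\eqref{e:J}. Hence
\begin{equation}\label{e:esc}
1-\beta'\le\theta\,(1+\E M/J).
\end{equation}

To bound $\E M$, split the first $mM$ idle steps into $N$ maximal runs of consecutive steps. Because the order is complete, the $k$th next occurrence of $i$ always comes within $(k+1)m$ steps. Given the past, each run therefore catches $i$ with probability at least $\pi-o(1)$, where
\[
\pi:=\sum_{k\ge1}\mu(1-\mu)^{k-1}e^{-\alpha\mu(k+1)},\qquad
Q:=\frac1\pi-1=\frac{(e^{\alpha\mu}-1)(e^{\alpha\mu}+\mu)}\mu .
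\]
It follows that $\E N\le\beta'/\pi+o(1)$. Every run ends in a push or in the catch, and the two coincide with probability $O(1/n)$. Each idle step pushes with probability $\mu/n$. Counting the expected pushes in these two ways gives
\[
\frac{\mu m}n\,\E M=\E N-\beta'+o(1)\le Q\beta'+o(1).
\]
Insert this in~\eqref{e:esc}. Letting $n\to\infty$ and then $\ell\to\infty$, we find that $\beta'$ is asymptotically at least
\[
\frac{1/\alpha}{1+(1-1/\alpha)Q/(\alpha\mu J)}=\frac1{H_\mu(\alpha)}>\frac1\kappa .
\]

\emph{Step 4: a bounded horizon.} Fix $\ell$ so that $\beta'$ exceeds $1/\kappa$ by a constant margin for all large $n$. On $\{Y\le Z\}$, the catch occurs within $(M+\ell N)m$ steps, and $\E(M+\ell N)$ is bounded. By Markov's inequality, restricting to a sufficiently large constant number of passes loses at most half the margin. Proposition~\ref{p:stall} now applies.

Finally, $H_\mu(\alpha)$ increases with $\mu$. For $1<\alpha\le17/16$,
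\[
H_1(\alpha)\le1+(\alpha-1)(2e^{17/8}-1)<1+16(\alpha-1).
\]
This proves the last assertion. \qed

\subsection{Proof for Theorem~\ref{t:cyc}}

\emph{The catch probability.} For the cyclic order, $R(\omega)$ depends only on the length $t$ of the window, and we write it as $R(t)$. Likewise, $b_i(p,p-k)=b_k$. Define the formal power series
\[
b(\zeta)=\sum_{k\ge1}b_k\zeta^k,\qquad G_t(\zeta)=\sum_{k\ge0}R(t+km)\zeta^k .
\]
An index pushed at the first step is removed $k$ passes later with probability $b_k+O(1/n)$, for each fixed $k$. Conditioning on the first step gives, coefficientwise,
\[
G_{t+1}=\Big(1-\frac\mu n(1-b)+O(n^{-2})\Big)G_t\quad(0\le t<m),\qquad G_0=1+\zeta G_m .
\]
Let $f=1-1/G_0$. This is the generating function of the first positive whole number of passes after which the stack is empty. Up to $O(1/n)$, each such return catches the row with probability $\mu$. Every coefficientwise limit as $n\to\infty$ therefore satisfies
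\begin{equation}\label{e:gf}
f=\zeta e^{-\alpha\mu(1-b)},\qquad b=\frac{\mu f}{1-(1-\mu)f}.
\end{equation}
These equations determine the coefficients recursively, so the limits exist. From now on, $f$ and $b$ denote the limits.

By~\eqref{e:gf}, $f$ is the generating function of the total progeny of a Galton--Watson process~\cite{harris}. Its offspring law is a Poisson$(\alpha\mu)$ sum of geometric variables of mean $1/\mu$, and so has mean $\alpha>1$. Thus $f(1)\in(0,1)$ and $\beta:=b(1)\in(0,1)$. Eliminating $f(1)$ gives
\[
\alpha=\alpha_\mu(1/\beta).
\]
The function $\alpha_\mu(v)=\int_0^1v\,(1+t\mu(v-1))^{-1}dt$ is strictly increasing. Hence $\kappa\beta-1$ has the sign of $\alpha_\mu(\kappa)-\alpha$. The stalling in (ii) follows from Proposition~\ref{p:stall}.

\emph{The basin.} Put $v(p)=|\xi_i(p)/y_i|\le2$, with $v(p)=0$ for $p\le0$. Given $c_0$, choose $\ell$ so that $\sum_{q<p-\ell}\|K_{pq}\|\le c_0$. Under any periodic order covered by Proposition~\ref{p:lin}, equations~\eqref{e:row} and~\eqref{e:diag} show that in a quiet pass
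\begin{equation}\label{e:quiet}
|u_i(p)/y_i|\le\sum_{q=p-\ell}^{p-1}b_i(p,q)v(q)+4c_0 .
\end{equation}
For the cyclic order, this and~\eqref{e:xi} give
\[
v(p)\le\kappa\beta\max_{p-\ell\le q<p}v(q)+10c_0 .
\]
If $\kappa\beta<1$, take $c_0$ with $10c_0<(1-\kappa\beta)(1-\tau)$. After a bounded number of quiet passes we have $v(p)<1-\tau$, which forces $v(p)=0$ by~\eqref{e:xi}. Proposition~\ref{p:basin} proves (i).

\emph{Spurious fixed points.} Suppose that $\kappa\beta>1$. Let $K=\sum_{q\le p}K_{pq}$, and let $B$ be its off-diagonal part. Propositions~\ref{p:lin} and~\ref{p:stack} give
\[
K_{ii}=\beta+o(1),\qquad \|B_{FF}\|\le C(|F|/m)^{1/3}.
\]
Lags beyond $T_n$ contribute only $O(\varrho^{T_n})$ here.

The density of $\sqrt n|y_i|$ is at most $1$. The $k$th smallest of these numbers is therefore below $\frac14(k/m)^{3/2}$ with probability at most $(\frac e4\sqrt{k/m})^k$. These probabilities sum to $o(1)$. So w.h.p. $\|y_F\|\ge(|F|/m)^2/8$ for all $F$, and
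\begin{equation}\label{e:sixth}
\|B_{FF}\|\le C\|y_F\|^{1/6}.
\end{equation}
The same bound holds for $(K_{pp})_{FF}$.

For $W\subseteq[m]$, let $\xi^W$ equal $-2y$ on $W$ and zero elsewhere. Under this constant input,~\eqref{e:pass} has the fixed point $h^W=(I-\Pi_1)^{-1}U_1\xi^W$, at which $u=K\xi^W$. Choose $0<2d<\min\{1-\tau,\,2\beta-2/\kappa\}$, and suppose that
\begin{equation}\label{e:stable}
(B\xi^W)_i/y_i\le2d\quad(i\in W),\qquad (B\xi^W)_i/y_i\ge-2d\quad(i\notin W).
\end{equation}
By~\eqref{e:xi} and induction along the pass, STAF then produces the input $\xi^W$ throughout a neighborhood of $h^W$. As $\|\Pi_1\|<1$, the point $x+h^W$ is an attracting fixed point. We have $\|h^W\|\le C\|y_W\|$, and~\eqref{e:pass} gives
\[
\|y_W\|\le\|u_W\|\le C\|h^W\|+C\|y_W\|^{7/6}.
\]
Thus $\|h^W\|$ is comparable to $\|y_W\|$ when the latter is small.

We now correct any set $W_0$ with small $\|y_{W_0}\|$ to a set satisfying~\eqref{e:stable}. Put $d_k=d(2-2^{-k})$. Let $F_k$ consist of the rows that violate~\eqref{e:stable} for $W_k$ when $2d$ is replaced by $d_k$, and set $W_{k+1}=W_k\triangle F_k$. Also put $W_{-1}=\emptyset$ and $F_{-1}=W_0$, and note that $d_{-1}=0$.

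By construction, $(B\xi^{W_{k-1}})_i/y_i$ is at most $d_{k-1}$ on $W_k$ and at least $-d_{k-1}$ off $W_k$. Every $i\in F_k$ therefore satisfies
\[
\big|\big(B(\xi^{W_k}-\xi^{W_{k-1}})\big)_i\big|>d2^{-k}|y_i| .
\]
The difference of inputs is supported on $F_{k-1}$ and has norm $2\Lambda_{k-1}$, where $\Lambda_k:=\|y_{F_k}\|$. The bound $\|B\|\le C$ first gives $\Lambda_k\le C2^k\Lambda_{k-1}$. Applying~\eqref{e:sixth} to $F_k\cup F_{k-1}$ then gives
\[
\Lambda_k\le C4^k\Lambda_{k-1}^{7/6}.
\]
If $\Lambda_{-1}$ is small enough, induction yields $\Lambda_k\le4^{-6}\Lambda_{k-1}$ for all $k\ge0$. So $F_k$ is eventually empty. The final set $W$ satisfies~\eqref{e:stable} and $\|y_{W\triangle W_0}\|\le\|y_{W_0}\|/4095$.

To count, take $k=\lceil s^2n\rceil$ disjoint pairs of rows with $1\le\sqrt n|y_i|\le2$. These exist w.h.p. for small $s$. Form $W_0$ by choosing one row from each pair. Greedy packing and Hoeffding's inequality give at least $e^{k/8}$ choices, any two of which differ in at least $k/4$ pairs. Their corrections are distinct. Since a fixed point determines its input, the fixed points are distinct too. \qed

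\subsection{Proof for Theorem~\ref{t:better}}

Split the rows into $L$ groups of nearly equal size. Each order below repeats a sequence of $L$ phases, one for each group. By~\eqref{e:quiet}, once $v$ vanishes in $\ell$ consecutive passes, it stays zero while the passes are quiet. To apply Proposition~\ref{p:basin}, it therefore suffices to show that $v$ vanishes in $\ell$ consecutive passes of the row's own phase, whenever that phase is quiet.

For (ii), take $L>1/\delta$ with $\alpha(1-1/L)>1$. The constants of Proposition~\ref{p:lin}, and hence $\ell$, do not depend on the length of a phase. Let each phase consist of $\ell$ passes that omit its group. Then $v=0$ in these passes, as required.

For (i), each phase places its group last in odd passes and first in even passes. The other rows keep their natural order. Let $\beta_2$ be the probability that the renewal process with generating function $f$ in~\eqref{e:gf}, for $\mu=1$, visits a positive even integer. Equation~\eqref{e:gf} gives $f(-1)<0$, so
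\[
\frac1{1-\beta_2}=\frac12\Big(\frac1{1-f(1)}+\frac1{1-f(-1)}\Big)<\frac12\Big(\frac1{1-\beta}+1\Big).
\]
Hence $\beta_2<\beta/(2-\beta)$. The hypothesis on $\alpha$ says that $\beta<2/(\kappa+1)$, so $\kappa\beta_2<1$. Choose $c_0$ with $24c_0<(1-\kappa\beta_2)(1-\tau)$, then $\ell$ as before, and then a large $L$.

Let $i$ belong to the current group, and let $p$ be an odd pass more than $\ell$ passes into the phase. With probability $1-O(\ell/L)$, no member of the group is pushed while the stack reads back to pass $p-\ell$. Apart from that exceptional event, the stack is the cyclic one for the other rows, and it meets $i$ only after an even number of their cycles. The coefficients in~\eqref{e:gf} are continuous in $\alpha$. Also, the visits to $i$ in passes $p$ and $p+1$ are $O(m/L)$ steps apart. For large $L$ we thus have
\[
\sum_{q=p-\ell}^{p-1}b_i(p,q)\le\beta_2+c_0,\qquad b_i(p+1,p)\ge1-c_0 .
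\]
With $V=\max_{p-\ell\le q<p}v(q)$, inequality~\eqref{e:quiet} gives
\[
|u_i(p)/y_i|\le\beta_2V+6c_0,\qquad |u_i(p+1)/y_i|\le v(p)+6c_0 .
\]
If $v(p)=2$, then $v(p+1)\le v(p)$. Otherwise $v(p)\le|u_i(p)/y_i|$. In both cases~\eqref{e:xi} yields
\[
\max\{v(p),v(p+1)\}\le\kappa\beta_2V+24c_0 .
\]
In a sufficiently long phase, $v$ therefore falls below $1-\tau$, and hence vanishes, in $\ell$ consecutive passes. \qed

\section{Concluding Remarks}

On real Gaussian data, no data-independent order that reads each equation once per pass lets the refinement stage of STAF reach the information limit, for any $\gamma>0$ and $\mu\in(0,1]$. Omitting a small rotating group of equations does. The basin radius depends on $\alpha$, and we make no claim that an efficient initialization reaches it. Sampling with replacement has unbounded gaps between visits, so the lower bound does not apply to it.

The constant in Theorem~\ref{t:all} is not claimed to be sharp. For the untruncated Kaczmarz method, the threshold of the best complete order lies between $1.066$ and $3\ln(3/2)\approx1.216$. Its exact value, and the exact threshold of random reshuffling, are left open.

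\section*{Appendix: Proofs of Propositions~\ref{p:lin}--\ref{p:basin}}

We use the following standard facts.
\begin{itemize}
\item With probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $k\times k'$ matrix with $k\le k'$ lie within $\sqrt k+t$ of $\sqrt{k'}$~\cite{ver}.
\item A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. On a product of unit spheres in $\mathbb R^n$, with the Euclidean product metric, the bound is $2e^{-cnt^2}$~\cite{ledoux}.
\item A centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures~\cite{sidak}.
\end{itemize}

\subsection*{Proof of Proposition~\ref{p:lin}}

Let $\mathcal G$ be the event that the row matrix of every pass has its $n$ singular values in $[c,C]$, and that
\[
\|A_IA_{I'}^T\|\le C\sqrt{k\log(em/k)/n}
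\]
for all $k\le m$ and all disjoint row sets $I,I'$ of size at most $k$. The first fact above, a union bound and concentration of the row norms give $\Prob(\mathcal G)=1-o(1)$. The event is invariant under changing the signs of rows.

Consider one pass, and restrict $A$ to its rows in the order read. Let $\Delta$ be the strictly lower triangular part of $AA^T$. Split $\Delta$ dyadically into rectangular blocks. Blocks at one scale have disjoint rows and disjoint columns, so on $\mathcal G$
\[
\|\Delta\|\le C\sum_{2^j\le m}\sqrt{2^j\log(em/2^j)/n}\le C .
\]
Put $D=\operatorname{diag}(\mu_i)$ and $\Gamma=D^{-1}+\Delta$. Since
\[
\Gamma+\Gamma^T=AA^T+2D^{-1}-I\succeq I/2,
\]
we have $\|\Gamma^{-1}\|\le4$. The vector of updates $\nu=D(\xi-u)$ satisfies $u=Ah+\Delta\nu$, so $\Gamma\nu=\xi-Ah$. This gives
\[
\Pi_p=I-A^T\Gamma^{-1}A,\quad U_p=A^T\Gamma^{-1},\quad O_p=D^{-1}\Gamma^{-1}A,\quad K_{pp}=I-D^{-1}\Gamma^{-1}.
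\]
When $\xi=0$, summing over the steps of the pass gives
\[
\|h\|^2-\|\Pi_ph\|^2=\sum_i(2/\mu_i-1)\nu_i^2\ge\tfrac12\|\Gamma^{-1}Ah\|^2\ge c\|h\|^2 .
\]
This proves the first set of bounds.

On $\mathcal G$, we have $\|\Delta(A)-\Delta(A')\|\le\|AA^T-A'A'^T\|_{\rm F}\le C\|A-A'\|_{\rm F}$. After increasing $\varrho<1$, it follows that $K_{pq}$ is $C\varrho^{p-q}$-Lipschitz on $\mathcal G$, from the Frobenius to the spectral norm.

Fix unit vectors $v,v'$ with disjoint supports. Negating the rows in the support of $v$ negates $v^TK_{pq}v'$. The subsets of $\mathcal G$ where this quantity exceeds $t\varrho^{p-q}$, and where it is below $-t\varrho^{p-q}$, therefore have equal measure. They are at distance at least $ct$. By concentration, each has measure at most $2e^{-cnt^2}$.

Take $t=C\varepsilon(k)$. Apply a union bound over $k$, over $p$ and $q$, over sets $F$ of size $k$, over splittings $F=I\cup I'$, and over $1/4$-nets of the unit vectors on $I$ and $I'$. This bounds all the blocks $(K_{pq})_{II'}$ by $C\varrho^{p-q}\varepsilon(k)$. Finally, $(B_{pq})_{FF}$ is four times the average of these blocks over a uniformly random splitting. \qed

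\subsection*{Proof of Proposition~\ref{p:stack}}

Each index occurs a bounded number of times in a window. Deleting its occurrences changes $\frac1n\tr P_\omega$ by $O(1/n)$. If $\omega^{-i}$ denotes the word with $i$ deleted, then $P_{\omega^{-i}}$ is a contraction independent of $\hat a_i$. Concentration on the sphere and a union bound show that w.h.p., for all $i$ and all windows under consideration,
\begin{equation}\label{e:quad}
\hat a_i^TP_{\omega^{-i}}\hat a_i=\tfrac1n\tr P_\omega+O(n^{-1/4}).
\end{equation}

Let $E$ range over sets of positions at which $\omega$ reads $i$. Let $\sigma$ range over the $|E|+1$ windows left by cutting out these positions. Expanding each factor $P_i$ gives
\[
\hat a_i^TP_\omega\hat a_i=\sum_E(-\mu_i)^{|E|}\prod_\sigma\hat a_i^TP_{\sigma^{-i}}\hat a_i .
\]
Given the history of the stack, $i$ is not caught with probability $\prod_{t:\omega_t=i}(1-\mu\mathbf 1\{t\text{ is idle}\})$. Expand this product and restart the stack at idle steps. We obtain
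\[
R_i(\omega)=\sum_E(-\mu)^{|E|}\prod_\sigma R(\sigma)+O(1/n).
\]
Let $e_t$ be the largest value of $|\frac1n\tr P_\omega-R(\omega)|$ over windows of length at most $t$. For such windows, the two expansions and~\eqref{e:quad} give
\begin{equation}\label{e:cmp}
|\hat a_i^TP_\omega\hat a_i-R_i(\omega)|\le C(e_t+n^{-1/4}).
\end{equation}

Next, add one letter at the front. Then
\[
\tfrac1n\tr P_{j\omega}=\tfrac1n\tr P_\omega-\frac{\mu_j}n\,\hat a_j^TP_\omega\hat a_j,\qquad
R(j\omega)=R(\omega)-\frac\mu nR_j(\omega)+O(n^{-2}).
\]
For the second identity, suppose that $j$ is pushed at the first step. Outside an event of probability $O(1/n)$, the rest of the stack evolves as a fresh stack reading $\omega$, and $j$ is removed exactly when that stack catches it. The whole stack thus ends empty with probability $R(\omega)-R_j(\omega)+O(1/n)$.

We conclude that $e_{t+1}\le e_t+\frac Cn(e_t+n^{-1/4})$. Since $e_0=0$, this gives $e_{\ell m}=O(n^{-1/4})$. Inequality~\eqref{e:cmp} completes the proof. \qed

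\subsection*{Few rows are ever affected}

The density of $\sqrt n|y_i|$ is at most $1$. For a given $s$ with $ms\to\infty$, w.h.p. at most $2ms$ rows therefore have $\sqrt n|y_i|\le s$. On this event, every $F\subseteq[m]$ satisfies
\begin{equation}\label{e:size}
|F|\le2ms+n\|y_F\|^2/s^2 .
\end{equation}

\begin{lemma}\label{l:few}
Assume the conclusions of Proposition~\ref{p:lin}, and fix $0<2c_0<1-\tau$. Put
\[
F_0=\Big\{i:\sup_{p\ge1}|w_i(p)|>c_0|y_i|\Big\},
\]
and let $\Lambda\ge\|y_{F_0}\|$. Let $k\le m$ exceed the size of every set $F'$ with $\|y_{F'}\|\le2\Lambda$. Let $T\le T_n$, with $T\varepsilon(k)^2$ below a sufficiently small constant. Let $F$ consist of $F_0$ and all rows with $\xi_i(p)\neq0$ for some $p\le T$. Then
\[
\|y_F\|\le2\Lambda,\qquad \|\chi_F(p)\|\le C\varepsilon(k)\Lambda\quad(p\le T).
\]
\end{lemma}

\begin{proof}
Build $F$ from $F_0$ in time order. Suppose that $\|y_F\|$ exceeds $2\Lambda$, and stop at the first step at which it does. Then $|F|\le k$. Set all later inputs to zero, which changes no value computed so far. Since $\|\xi(q)\|\le2\|y_F\|$, we have $\|\chi_F(p)\|\le C\varepsilon(k)\|y_F\|$.

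When a row of $F\setminus F_0$ first has $\xi_i\ne0$, the last sum in~\eqref{e:row} vanishes. So $|\chi_i|>c_0|y_i|$ at that visit. Hence
\[
\tfrac34c_0^2\|y_F\|^2\le c_0^2\|y_{F\setminus F_0}\|^2\le CT\varepsilon(k)^2\|y_F\|^2,
\]
a contradiction. The bound on $\chi_F$ now follows from the same estimate.
\end{proof}

\subsection*{Proof of Proposition~\ref{p:stall}}

Choose $c_0>0$ with $2c_0<1-\tau$ and $4c_0<2\beta-2/\kappa$. Enlarging $\ell$ preserves the hypothesis. By~\eqref{e:diag} and Proposition~\ref{p:lin}, we may therefore assume that
\begin{equation}\label{e:mem}
\sum_{q=1-\ell}^{p-1}(K_{pq})_{ii}\ge\beta-c_0\qquad(1\le p\le T_n).
\end{equation}
Let $I=\{i:r\le\sqrt n|y_i|\le2r\}$. By Chernoff's bound, w.h.p. $cnr\le|I|\le Cnr$, and $\sum_ie^{-c'ny_i^2/r^2}\le Cnr$ for any fixed $c'>0$. Condition on such an $A$, with~\eqref{e:size} holding for $s=r$. Each $w_i(p)$ is then a centered Gaussian variable with standard deviation at most $C\varrho^pr/\sqrt n$.

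\emph{The start affects few rows.} The function
\[
\Phi(g)=\Big(\sum_{i,p}\big(|w_i(p)|-\tfrac12c_0|y_i|\big)_+^2\Big)^{1/2}
\]
is $Cr/\sqrt n$-Lipschitz, and
\[
\E\Phi^2\le\frac{Cr^2}n\sum_ie^{-c'ny_i^2/r^2}\le Cr^3 .
\]
Thus w.h.p. $\|y_{F_0}\|\le2\Phi/c_0\le\Lambda:=Cr^{3/2}$. By~\eqref{e:size}, Lemma~\ref{l:few} applies with $k\le Cnr$, for which $\varepsilon(k)^2\le Cr\log(1/r)$.

\emph{The start imitates a history of errors.} For $i\in I$, run the linear system~\eqref{e:pass} from zero through passes $1-\ell,\dots,0$, with the single input $\xi_i=-2y_i$. Call the result $h^{(i)}$. It has norm at most $Cr/\sqrt n$. Define
\[
D_i(g)=\frac1{|y_i|}\sup_{p\ge1}\Big|\big(O_p\Pi_{p-1}\cdots\Pi_1(h(0)-h^{(i)})\big)_i\Big| .
\]
As a set of vectors $g$,  $\{D_i\le c_0/2\}$ is a translate, by a vector of norm at most $C$, of an intersection of symmetric slabs of half-widths at least $c\varrho^{-p}$. The intersection has Gaussian measure at least $c$ by~\cite{sidak}. Translating a symmetric set by $v$ multiplies its Gaussian measure by at least $e^{-\|v\|^2/2}$. Hence $\Prob(D_i\le c_0/2)\ge c$.

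The function $\sum_{i\in I}(1-D_i/c_0)_+$ therefore has mean at least $c|I|$. By Proposition~\ref{p:lin} and Cauchy--Schwarz, it is $C\sqrt{|I|}$-Lipschitz in $g$. So w.h.p. the set $W=\{i\in I:D_i\le c_0\}$ has at least $cnr$ elements, and $\|y_W\|^2\ge cr^3$.

\emph{The errors are renewed.} For $i\in W$, the definition of $D_i$ gives
\[
w_i(p)/y_i\le c_0-2\sum_{q=1-\ell}^0(K_{pq})_{ii}.
\]
Taking $p=1$ shows that $W\subseteq F_0$. Call $i\in W$ \emph{undisturbed} if $|\chi_i(p)|\le c_0|y_i|$ for all $p\le T$. For such a row,~\eqref{e:xi}, \eqref{e:row} and~\eqref{e:mem} give, by induction on $p\le T$,
\[
u_i(p)/y_i\le-2\beta+4c_0<-2/\kappa,\qquad \xi_i(p)=-2y_i .
\]

Take $T=\lfloor c/(r\log(1/r))\rfloor+1$. By Lemma~\ref{l:few}, the disturbed rows contribute at most $CT\varepsilon(k)^2r^3$ to $\|y_W\|^2$. For small $c$ and $r_0$, the undisturbed set $W'$ thus has $\|y_{W'}\|\ge\|y_W\|/2$. Equation~\eqref{e:pass} gives
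\[
\|y_{W'}\|\le\|u_{W'}(p)\|\le C\|h(p-1)\|+C\varepsilon(k)r^{3/2}.
\]
Hence $\|h(p)\|\ge cr^{3/2}$ for $p<T$. Since $\|\xi(p)\|\le4\Lambda$, the same system gives $\|h(p)\|\le C(r\varrho^p+r^{3/2})$. In particular, $\dist(z(p),x)=\|h(p)\|$, and~\eqref{e:stall} follows.

\emph{The longer horizon.} Let $r\le n^{-2/3}$, $T=\lfloor T_n\rfloor$ and $F=F_0\cup\{i:\sqrt n|y_i|<r\}$. Then $|F|\le Cnr$ and $\|y_F\|\le Cr^{3/2}$. Each entry of $B_{pq}$ is at most $C\varrho^{p-q}n^{-2/5}$ in absolute value. As long as all inputs are supported on $F$, we therefore have
\[
|\chi_i(p)|\le Cn^{-2/5}\sqrt{|F|}\,\|y_F\|\le Cn^{1/10}r^2=o(r/\sqrt n).
\]
By induction on the steps, no row outside $F$ acquires a nonzero input, and no row of $W$ is disturbed. The preceding bounds on $\|h(p)\|$ then hold for all $p<T$. \qed

\subsection*{Proof of Proposition~\ref{p:basin}}

By symmetry, assume that $\|h(0)\|=\dist(z(0),x)\le\rho$. Since $\sum_p\|w(p)\|^2\le C\|h(0)\|^2$, we may take $\Lambda=C\|h(0)\|$ in Lemma~\ref{l:few}. By~\eqref{e:size} with $s=\rho^{2/3}$, we may take $k\le Cn\rho^{2/3}$. For any fixed $T$, the lemma thus applies once $\rho$ is small enough. It gives
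\[
\sum_{p\le T}\|w_F(p)+\chi_F(p)\|^2\le C\|h(0)\|^2,
\]
with $C$ independent of $T$.

If $\xi_i(p)\ne0$, then some pass $q\ge1$ with $p-T_0<q\le p$ is not quiet for $i$. For $p\ge T_0$, this is the hypothesis. For $p<T_0$, it holds because a row whose passes have all been quiet has only had zero inputs. Therefore
\[
\xi_i(p)^2\le\frac4{c_0^2}\sum_{\max\{0,\,p-T_0\}<q\le p}\big(w_i(q)+\chi_i(q)\big)^2 .
\]
Summing over $i\in F$ and $p\le T$ gives $\sum_{p\le T}\|\xi(p)\|^2\le C\|h(0)\|^2$. Equation~\eqref{e:pass} then yields
\[
\sum_{p\le T}\|h(p)\|^2\le C_1\|h(0)\|^2,
\]
with $C_1$ independent of $T$.

Choose $T\ge4C_1$. Then $\|h(p)\|\le\|h(0)\|/2$ for some $1\le p\le T$, and all earlier errors are at most $\sqrt{C_1}\|h(0)\|$. These estimates hold for every start and, by periodicity, for every starting pass. Repeating the argument from pass $p$ proves linear convergence. \qed

\end{document}
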